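\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bd}{\bar{\delta}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\sq}[1]{\left\|#1\right\|^2}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{Can Local Training Be Near-Optimal for Every Cohort Size\\ and Every Degree of Client Similarity? Yes!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{5GCS} method of \citet{5GCS} combines local training (LT) with client sampling (CS). With $C$ of $M$ clients active in each round, it minimizes an average of $L$-smooth, $\mu$-strongly convex losses in $\tilde\cO(M/C+\sqrt{ML/(C\mu)})$ rounds. Other methods make better use of the cohort, or replace $L$ by a measure of how much the clients' Hessians differ. However, the latter pay a factor $M^{3/4}$ in place of $\sqrt M$, and for intermediate cohorts they miss the known lower bounds by up to $M^{1/8}$, even on quadratics. We remove both losses. Our method \alg{SegCS} needs
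\[
\textstyle\tilde\cO\Big(\frac MC+\sqrt{\frac{\bd}{\mu}}+\frac{\sqrt M}{C}\sqrt{\frac{\delta}{\mu}}\Big)
\]
rounds, where $\bd\le\delta\le L$ are the mean-square and the maximal Hessian dissimilarity. It sees uniformly random cohorts only, and covers every problem that \alg{5GCS} covers. A lower bound for support-preserving methods matches all three terms up to logarithmic factors. The main new tool is a surrogate loss, obtained by averaging along a segment, whose own curvature absorbs the sampling noise.
\end{abstract}

\section{Introduction}

In \emph{federated learning} (FL), many clients train one model through a server while keeping their data \citep{FedAvg}. We consider the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big[f(x)\eqdef\frac1M\sum_{m=1}^M f_m(x)\Big],
\end{equation}
where only client $m$ has access to $f_m$, and we write $x^\star$ for the solution. The cost of a method is its number of \emph{communication rounds}. In each round a cohort of $C$ clients is drawn uniformly at random, independently of the past. Each member receives $\cO(1)$ vectors, computes locally, and returns $\cO(1)$ vectors. The other clients are idle, and the server holds no data.

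\subsection{Local training with client sampling}

\citet{ProxSkip} proved that LT accelerates communication when all clients participate. \citet{5GCS} obtained acceleration under CS. Their main theorem says that, for $L$-smooth and $\mu$-strongly convex $f_m$, \alg{5GCS} reduces a Lyapunov function by the factor $\varepsilon$ in
\begin{equation}\label{eq:5gcs}
\textstyle\cO\Big(\Big(\frac MC+\sqrt{\frac MC\frac L\mu}\Big)\log\frac1\varepsilon\Big)
\end{equation}
rounds. Two things limit this bound. Its second term falls only like $1/\sqrt C$. It is also governed by $L$, however much local work is done and however alike the clients are.

\subsection{Client similarity}

A client can take care of the curvature that it shares with $f$ on its own, so communication should have to pay only for the differences $f_m-f$. Let $\delta$ be the largest smoothness constant of these differences, and let $\bd$ be its mean-square counterpart (Definition~\ref{def:sim}). Both are at most $L$, and they can be far smaller. Neither restricts the distance between the clients' minimizers.

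\subsection{Four lines of related work}

\textbf{Better use of the cohort.} Minibatch \alg{Katyusha} \citep{Katyusha} replaces $\sqrt{M/C}$ in \eqref{eq:5gcs} by $1+\sqrt M/C$, using periodic passes over all clients. The same rate follows from the analysis of \alg{ADIANA} by \citet{He} if independent participation is viewed as a compressor. \alg{TAMUNA} \citep{TAMUNA} adds compression to LT and CS; without compression its rate is \eqref{eq:5gcs}. All these bounds scale with $\sqrt{L/\mu}$.

\textbf{Similarity with full participation.} Starting with \alg{DANE} \citep{DANE}, this line reached $\tilde\cO(\sqrt{\delta/\mu})$ rounds \citep{Sliding} and then $\tilde\cO(\sqrt{\bd/\mu})$ rounds \citep{SDANE}, matching the lower bound of \citet{AS}.

\textbf{Similarity with sampling.} For $C=1$, \citet{SVRP} and \citet{SVRS} obtain $\tilde\cO(M+M^{3/4}\sqrt{\bd/\mu})$. \citet{SVRS} show that this is tight in terms of $\bd$, and leave the complexity in terms of $\delta$ for future work. For general $C$, the best result we know is due to \citet{Wang}, whose \alg{VM-SVRS} needs $\tilde\cO(M/C+(\sqrt{M/C}+M^{3/4}/C)\sqrt{\bd/\mu})$ rounds on quadratics. The lower bounds in that paper leave a gap for $\sqrt M\ll C\ll M$, which reaches $M^{1/8}$ at $C=M^{3/4}$. \citet{Wang} also treats a designated client known to be especially close to $f$. We assume no such client.

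\textbf{Bregman variance reduction.} LT can be seen as mirror descent in the geometry of a local loss. For a quadratic geometry this is a change of norm, and Euclidean results carry over. In general, the analysis of \citet{DEH} needs a ``gain function'' that controls how fast the geometry varies. Similarity does not give such control.

\section{Contributions}

\begin{table}[t]
\centering\footnotesize
\caption{Communication rounds, without logarithmic factors. A pass over all clients counts as $M/C$ rounds. Since $\bd\le\delta\le\min\{L,\sqrt M\bd\}$, the last row is at most each of the others, up to a constant.}\label{tab}
\medskip
\begin{tabular}{llcl}
\toprule
\textbf{Method}&\textbf{Rounds}&\textbf{Non-quadratic}&\textbf{Reference}\\
\midrule
\alg{5GCS}&$\frac MC+\sqrt{\frac MC}\sqrt{L/\mu}$&yes&\citet{5GCS}\\[3pt]
\alg{Katyusha}&$\frac MC+\big(1+\frac{\sqrt M}C\big)\sqrt{L/\mu}$&yes&\citet{Katyusha}\\[3pt]
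\alg{Acc-S-DANE}&$\frac MC\sqrt{\bd/\mu}$&yes&\citet{SDANE}\\[3pt]
\alg{AccSVRS} ($C=1$)&$M+M^{3/4}\sqrt{\bd/\mu}$&yes&\citet{SVRS}\\[3pt]
\alg{VM-SVRS}&$\frac MC+\big(\sqrt{\frac MC}+\frac{M^{3/4}}C\big)\sqrt{\bd/\mu}$&no&\citet{Wang}\\[3pt]
\alg{SegCS}&$\frac MC+\sqrt{\bd/\mu}+\frac{\sqrt M}C\sqrt{\delta/\mu}$&yes&this work\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The open problem}

\begin{quote}\em
How many rounds does LT with CS need, as a function of the number of clients, the cohort size and the similarity? In particular, can $L$ be replaced by $\delta$ in \eqref{eq:5gcs} without a larger power of $M$?
\end{quote}

The obstacle is the variance of a sampled gradient difference between the current point $x$ and a snapshot $w$. Convexity bounds it by $L$ times a Bregman divergence, which gives the right power of $M$ but the constant $L$. Similarity bounds it by $\bd^2\sq{x-w}$, which removes $L$ but leads to $M^{3/4}$. One would like to argue that large noise only occurs in directions of high curvature, where LT damps it. But the noise comes from the curvature on the whole segment $[w,x]$, while LT feels only the curvature near $x$.

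\subsection{Summary of contributions}

Our idea is to let each client train on an average of its loss along that segment. The curvature that creates the noise is then also the curvature that damps it.

$\diamond$ We propose \alg{SegCS} (Algorithm~\ref{alg:main}) and prove the rate in Table~\ref{tab} (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}). Up to logarithms, the accelerated term of \eqref{eq:5gcs} improves by at least the factor $\min\{\sqrt C,\sqrt{M/C}\}\sqrt{L/\delta}$.

$\diamond$ For $C=1$ and $\bd=\delta$ we obtain $\tilde\cO(M+\sqrt{M\delta/\mu})$ in place of $\tilde\cO(M+M^{3/4}\sqrt{\delta/\mu})$. This answers the question of \citet{SVRS} for convex clients.

$\diamond$ In terms of $\bd$ alone we obtain $\tilde\cO(M/C+(1+M^{3/4}/C)\sqrt{\bd/\mu})$. This removes the gap of $M^{1/8}$ left by \citet{Wang}, and also the restriction to quadratics.

$\diamond$ We give a lower bound that matches our rate up to logarithmic factors, jointly in $M$, $C$, $\bd$, $\delta$ and $\mu$ (Theorem~\ref{thm:lower}). It adapts known chain constructions; the main novelty is the upper bound.

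These results concern communication. A local step of \alg{SegCS} uses $\cO(C+\log\frac L\delta)$ gradients of $f_m$. We do not know whether the logarithmic factors in Corollary~\ref{cor:main} are necessary. The numerical constants are not optimized, and we report no experiments.

\section{Main Results}

This section presents the method and its guarantees. The proofs are in the appendix.

\subsection{Convexity, smoothness and similarity}

\begin{assumption}\label{ass:main}
Every $f_m$ is $L$-smooth and $\mu$-strongly convex.
\end{assumption}

This is the assumption of \citet{5GCS}, and it is in force throughout. Our upper bounds only use that each $f_m$ is convex and $L$-smooth and that $f$ is $\mu$-strongly convex.

\begin{definition}\label{def:sim}
Let $h_m\eqdef f_m-f$. A pair $(\bd,\delta)$ with $\mu\le\bd\le\delta\le\min\{L,\sqrt M\bd\}$ is \emph{admissible} if, for all $x,y$,
\begin{equation}\label{eq:sim}
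\max_m\|\nabla h_m(x)-\nabla h_m(y)\|\le\delta\|x-y\|,\qquad
\frac1M\sum_{m=1}^M\sq{\nabla h_m(x)-\nabla h_m(y)}\le\bd^2\sq{x-y}.
\end{equation}
\end{definition}

This does not restrict the problem class. The pair $(L,L)$ is always admissible, because $\nabla f_m-\frac L2\mathrm{Id}$ and $\nabla f-\frac L2\mathrm{Id}$ are $\frac L2$-Lipschitz. If only $\delta$ is known, take $\bd=\delta$. If only $\bd$ is known, take $\delta=\min\{L,\sqrt M\bd\}$. We fix an admissible pair and put
\[
\ell\eqdef1+\log\frac L\delta,\qquad\chi\eqdef\frac\delta\bd,\qquad J\eqdef1+\lceil\log_5\chi\rceil .
\]

\subsection{The segment-averaged surrogate}

Fix an integer $n\ge280\ell$. Define nodes $0=s_0<s_1<\dots<s_n=1$ and weights $\nu_1,\dots,\nu_n$ by
\begin{equation}\label{eq:grid}
\log\frac{s_k}{1-s_k}=2\ell\Big(\frac{2k}n-1\Big)\ \ (0<k<n),\qquad
P_k\eqdef(1-s_{k-1})\Big(1-\frac{k-1}{2n}\Big),\qquad\nu_k\eqdef P_k-P_{k+1}.
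\end{equation}
The weights are positive and sum to $P_1-P_{n+1}=1$. Let $\bar s\eqdef\sum_k\nu_ks_k$, and write $D_\phi(x,y)\eqdef\phi(x)-\phi(y)-\ip{\nabla\phi(y),x-y}$. Given a snapshot $w$, client $m$ works with
\begin{equation}\label{eq:G}
G^w_m(x)\eqdef\sum_{k=1}^n\frac{\nu_k}{s_k}D_{f_m}\big(w+s_k(x-w),w\big),\qquad
\nabla G^w_m(x)=\sum_{k=1}^n\nu_k\nabla f_m\big(w+s_k(x-w)\big)-\nabla f_m(w).
\end{equation}
Let $G^w\eqdef\frac1M\sum_mG^w_m$. While the snapshot is $w$, the role of $f-f(x^\star)$ is played by
\[
F^w(x)\eqdef\tfrac12\big(f(w)-f(x^\star)\big)+\tfrac{\bar s}2\ip{\nabla f(w),x-w}+G^w(x).
\]
This function is convex, and it is nonnegative by Lemma~\ref{lem:sur}.

\subsection{The SegCS algorithm}

\begin{algorithm}[t]
\caption{\alg{SegCS}}\label{alg:main}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y^0=z^0=w^0\in\R^d$; control variates $u^0_1,\dots,u^0_M$ (e.g., zero); parameters of Theorem~\ref{thm:main}
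\STATE Client $m$ stores $u^t_m$, and the server tracks $\bar u^t=\frac1M\sum_mu^t_m$
\FOR{$t=0,1,\dots$}
\STATE $\hat z^t=(1-\rho)z^t+\rho w^t$ and $x^t=\theta\hat z^t+\tau w^t+(1-\theta-\tau)y^t$
\STATE Draw fresh clients $m_1,\dots,m_b$ and compute \hfill$\diamond$ $\lceil b/C\rceil$ rounds
\[
\textstyle v^t=\frac{\bar s}2\bar u^t+\frac1b\sum_{i=1}^b\Big[\nabla G^{w^t}_{m_i}(x^t)+\frac{\bar s}2\big(\nabla f_{m_i}(w^t)-u^t_{m_i}\big)\Big]
\]
\STATE Use an LT subroutine $\cA$ to find an approximate minimizer $\hat y^t$ of \hfill$\diamond$ local training
\[
\textstyle\psi^t(y)\eqdef D_{G^{w^t}}(y,x^t)+\ip{v^t,y}+\frac\gamma2\sq{y-x^t}
\]
\STATE Draw a fresh client $j$ and compute $g^t=v^t+\nabla G^{w^t}_j(\hat y^t)-\nabla G^{w^t}_j(x^t)$ \hfill$\diamond$ one round
\STATE $z^{t+1}=\hat z^t-\frac1{4\gamma\theta}g^t$
\STATE Draw $k$ with probability $\nu_k$ and set $\hat w^t=w^t+s_k(\hat y^t-w^t)$
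\STATE \textbf{With probability $p$:} set $w^{t+1}=y^{t+1}=\hat w^t$, and run $N$ rounds in which every sampled client sets $u^{t+1}_m=\nabla f_m(\hat w^t)$; the clients never sampled keep $u^{t+1}_m=u^t_m$
\STATE \textbf{Otherwise:} set $w^{t+1}=w^t$, $y^{t+1}=\hat y^t$ and $u^{t+1}_m=u^t_m$ for all $m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, a \emph{fresh} client is uniform on $\{1,\dots,M\}$ and independent of everything drawn before it. One cohort supplies up to $C$ fresh clients (Appendix~\ref{app:cs}). The method never needs to reach all clients, or any particular one.

Several components are borrowed. The pull of $x^t$ towards the snapshot is the momentum of \citet{Katyusha}, in the loopless form of \citet{Loopless}. The stored gradients are in the spirit of \alg{SAGA} \citep{SAGA}. An inexact proximal step followed by an extragradient step is the scheme of \citet{MS}. It was brought to similarity by \citet{Sliding}, and given a sampled correction by \citet{SVRS}. What is new is the surrogate \eqref{eq:G}, the matching choice of the next snapshot, and the analysis of the noise (Lemmas~\ref{lem:key} and~\ref{lem:noise}).

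\subsection{LT subroutine: GD with $K$ steps on $J$ clients}

No client knows $\psi^t$, so Algorithm~\ref{alg:lt} passes the problem along $J$ random clients. It combines the local problem of \alg{DANE} with the recursive estimator of \alg{SARAH} \citep{SARAH}. As in \citet{Wang}, the clients that train are independent of those that estimate.

\begin{algorithm}[t]
\caption{LT subroutine at iteration $t$ (at most $2J$ rounds; here $G_m=G^{w^t}_m$)}\label{alg:lt}
\small
\begin{algorithmic}[1]
\STATE $a_0=x^t$ and $v_0=v^t$
\FOR{$k=0,\dots,J-1$}
\STATE A fresh client $j$ obtains $a_{k+1}$ from $a_k$ by $K$ steps of \alg{GD} with stepsize $\frac1{L+\gamma}$ on
\[
\textstyle\psi_{j,k}(y)\eqdef D_{G_j}(y,a_k)+\ip{v_k,y}+\frac\gamma2\sq{y-a_k}
\]
\STATE A fresh client $j'$ computes $v_{k+1}=v_k+\nabla G_{j'}(a_{k+1})-\nabla G_{j'}(a_k)+\gamma(a_{k+1}-a_k)$
\ENDFOR
\STATE \textbf{Output:} $\hat y^t=a_J$
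\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $n\ge280\ell$, $0<p\le1$ and $0<\theta\le\frac12$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\gamma=25\bd,\qquad b=\lceil8n\chi\rceil,\qquad N=\Big\lceil\frac MC\log\frac{8L}\delta\Big\rceil,\qquad\tau=\frac{140\ell}n,\\
\lambda=\tau+\frac78\theta,\qquad\rho=\min\Big\{\frac\theta8,\ \frac{p\theta}{16\lambda},\ \frac\mu{128\gamma\theta}\Big\}.
\end{gathered}
\end{equation}
Run \alg{SegCS} with Algorithm~\ref{alg:lt} and $K\ge\kappa\log(26\kappa)$, where $\kappa\eqdef1+L/\gamma$. Define $\Sigma^t\eqdef\frac1M\sum_m\sq{\nabla f_m(w^t)-u^t_m}$ and
\[
\Psi^t\eqdef(1-\lambda)F^{w^t}(y^t)+2\gamma\theta^2\sq{z^t-x^\star}+\frac1p\Big[\frac\lambda2\big(f(w^t)-f(x^\star)\big)+\theta D_f(x^\star,w^t)+\frac{4\Sigma^t}{\gamma b}\Big].
\]
Then $\E[\Psi^T]\le(1-\rho)^T\Psi^0$ for every $T\ge0$.
\end{theorem}

All terms of $\Psi^t$ are nonnegative, so $\E\sq{z^T-x^\star}$ and $\E f(w^T)-f(x^\star)$ decay at this rate. Tuning $n$, $p$ and $\theta$ gives the number of rounds.

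\begin{corollary}\label{cor:main}
Take $n=\lceil\max\{280\ell,JC/\chi\}\rceil$, $p=\min\{1,\frac b{CN}\}$ and $\theta=\min\{\frac12,\sqrt{(1+\tau/p)\mu/\gamma}\}$. For $0<\varepsilon\le\frac12$, \alg{SegCS} reaches $\E[\Psi^T]\le\varepsilon\Psi^0$ after an expected number of
\begin{equation}\label{eq:rate}
\cO\left(\left(\ell\,\frac MC+J\sqrt{\frac\bd\mu}+\ell\,\frac{\sqrt M}C\sqrt{\frac\delta\mu}\right)\log\frac1\varepsilon\right)
\end{equation}
communication rounds. The hidden constant is absolute.
\end{corollary}

The smoothness constant enters only through $\ell=1+\log(L/\delta)$. Moreover, $J=\cO(1+\log M)$ always, and $J=1$ when $\bd=\delta$.

\subsection{LT subroutine: no local steps}

\begin{corollary}\label{cor:zero}
For $\bd=\delta=L$, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} also hold with the subroutine $\hat y^t=x^t-v^t/\gamma$. The expected number of rounds is
\[
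\textstyle\cO\Big(\Big(\frac MC+\Big(1+\frac{\sqrt M}C\Big)\sqrt{\frac L\mu}\Big)\log\frac1\varepsilon\Big).
\]
\end{corollary}

This bound has no extra logarithm, so it is never of larger order than \eqref{eq:5gcs}. It is the known rate of minibatch \alg{Katyusha}, here with uniform cohorts only. The step from $L$ to $(\bd,\delta)$ is what LT contributes.

\subsection{LT subroutine: any method $\cA$}

The outer analysis needs a single property of the subroutine, which may be randomized.

\begin{assumption}\label{ass:lt}
Conditionally on the history before iteration $t$, the output of $\cA$ satisfies
\[
\E\sq{\nabla\psi^t(\hat y^t)}\le\frac{\gamma^2}{16}\,\E\sq{\hat y^t-x^t}<\infty .
\]
\end{assumption}

\begin{theorem}\label{thm:any}
Let $n,p,\theta$ and the parameters \eqref{eq:par} be as in Theorem~\ref{thm:main}. If $\cA$ satisfies Assumption~\ref{ass:lt}, then $\E[\Psi^T]\le(1-\rho)^T\Psi^0$ for every $T\ge0$.
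\end{theorem}

\subsection{Relation between communication rounds and local steps}

If $(\delta_0,\delta_0)$ is admissible, then so is $(\delta,\delta)$ for every $\delta\in[\delta_0,L]$. The choice of $\delta$ therefore trades local work for communication. With Nesterov's method in place of \alg{GD}, $K=\tilde\cO(\sqrt{L/\delta})$ local steps suffice (Appendix~\ref{app:main}), and \eqref{eq:rate} becomes
\[
\textstyle\tilde\cO\Big(\frac MC+\frac1K\Big(1+\frac{\sqrt M}C\Big)\sqrt{\frac L\mu}\Big).
\]
The accelerated term thus falls like $1/K$ until $K$ is about $\sqrt{L/\delta_0}$.

\subsection{A matching lower bound}

As usual for such bounds, we work with square-summable sequences; our upper bounds hold verbatim in that space. Call a method \emph{support-preserving} if all its vectors start at zero, the server forms only linear combinations, and the following holds. Whenever all vectors existing at the start of a round lie in a coordinate subspace $E$ with $\nabla f_m(E)\subseteq E$, every vector that client $m$ creates in this round lies in $E$. This allows any number of local gradient and proximal steps.

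\begin{theorem}\label{thm:lower}
Let $M\ge2$, $1\le C\le M$, $L\ge2\mu$ and $\mu\le\bd\le\delta\le\min\{L,\sqrt M\bd\}$. There are quadratics $f_1,\dots,f_M$ satisfying Assumption~\ref{ass:main} and \eqref{eq:sim} with the following property. Suppose that a support-preserving method runs for $R$ rounds, where $R$ may be random but is independent of the cohorts. If its output satisfies $\E\sq{\hat x-x^\star}\le\varepsilon\sq{x^\star}$ for some $0<\varepsilon<1$, then
\[
\E[R]=\Omega\left(\left(\frac MC+\sqrt{\frac\bd\mu}+\frac{\sqrt M}C\sqrt{\frac\delta\mu}\right)\log\frac1\varepsilon\right).
\]
\end{theorem}

\alg{SegCS} started at zero is such a method, since its round count depends only on its own coin flips. Its linear rate is therefore optimal in this class up to the factors $\ell$ and $J$.

\appendix
\part*{Appendix}

\section{Basic Inequalities}

\subsection{Convexity and smoothness}

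Let $\phi$ be convex and $L$-smooth. For all $x,x',y$,
\begin{align}
\sq{\nabla\phi(x)-\nabla\phi(y)}&\le2LD_\phi(x,y),\label{eq:coco}\\
\ip{\nabla\phi(x)-\nabla\phi(y),x-x'}&\le D_\phi(x',x)+D_\phi(x,y).\label{eq:three}
\end{align}
The first is Theorem~2.1.5 of \citet{Nesterov}. In the second, the right side minus the left side equals $D_\phi(x',y)\ge0$.

\subsection{Fresh clients from a uniform cohort}\label{app:cs}

Let $S$ be the cohort and $c\le C$. The server draws i.i.d.\ uniform labels $i_1,\dots,i_c\in\{1,\dots,M\}$, and then a uniformly random injection $\iota$ from the set of distinct labels into $S$. Since $S$ is uniform, given the labels $\iota$ is distributed as the restriction of a uniform permutation of $\{1,\dots,M\}$. Hence $\iota(i_1),\dots,\iota(i_c)$ are i.i.d.\ uniform, and they all lie in $S$.

\subsection{Nodes and weights}

From \eqref{eq:grid}, $\nu_k=(s_k-s_{k-1})(1-\frac k{2n})+\frac{1-s_{k-1}}{2n}$ and $P_k\le1-s_{k-1}$. Therefore
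\begin{equation}\label{eq:nu}
P_k=\sum_{j\ge k}\nu_j,\qquad P_k\le2n\nu_k,\qquad s_k-s_{k-1}\le2\nu_k,\qquad\frac14\le\bar s\le1 .
\end{equation}
The lower bound on $\bar s$ holds because $\sum_k(s_k-s_{k-1})s_k\ge\int_0^1s\,ds$. Since $n\ge4$, we also have
\begin{equation}\label{eq:ends}
\nu_n=P_n\le1-s_{n-1}=s_1\le e^{-\ell}\le\delta/L .
\end{equation}

\section{Analysis of the Surrogate}

Fix $w$ and drop it from the notation. Put
\[
H_m\eqdef G_m-G,\qquad\Delta(x)\eqdef f(x)-f(x^\star),\qquad\Theta(x)\eqdef D_f(x^\star,x).
\]
By \eqref{eq:G}, each $G_m$ is nonnegative, convex and $L$-smooth. The difference $\nabla H_m(x)-\nabla H_m(y)$ is a convex combination of differences of $\nabla h_m$ at points at distance $s_k\|x-y\|$, and these points do not depend on $m$. By Jensen's inequality, \emph{both bounds in \eqref{eq:sim} hold with $H_m$ in place of $h_m$.}

The first lemma turns progress on $F$ into progress of the next snapshot.

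\begin{lemma}\label{lem:sur}
Let $y\in\R^d$ and $w_k\eqdef w+s_k(y-w)$. Then $\sum_k\nu_kD_f(w_k,w)\le G(y)$, and
\begin{align}
F(y)&\ge\tfrac12\textstyle\sum_k\nu_k\Delta(w_k)+\tfrac12G(y),\label{eq:P1}\\
F(y)+\ip{\nabla F(y),x^\star-y}&\le\tfrac38\Delta(w)+\tfrac78\Theta(w)-\textstyle\sum_k\nu_k\Theta(w_k).\label{eq:P2}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $s_k\le1$. It gives \eqref{eq:P1}, since
\[
\textstyle\sum_k\nu_k\Delta(w_k)=\Delta(w)+\bar s\ip{\nabla f(w),y-w}+\sum_k\nu_kD_f(w_k,w)\le2F(y)-G(y).
\]
Now let $\phi\eqdef D_f(\cdot,w)$. We have $x^\star-y=(x^\star-w_k)+\frac{1-s_k}{s_k}(w-w_k)$. Since $D_\phi=D_f$ and $\phi(w)=0$,
\[
\ip{\nabla\phi(w_k),x^\star-w_k}=\Theta(w)-\phi(w_k)-\Theta(w_k),\qquad\ip{\nabla\phi(w_k),w-w_k}\le-\phi(w_k).
\]
Hence $\frac1{s_k}\phi(w_k)+\ip{\nabla\phi(w_k),x^\star-y}\le\Theta(w)-\Theta(w_k)$. Averaging with the weights $\nu_k$ yields
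\[
\textstyle G(y)+\ip{\nabla G(y),x^\star-y}\le\Theta(w)-\sum_k\nu_k\Theta(w_k).
\]
The affine function $F-G$ takes the value $\frac12\Delta(w)-\frac{\bar s}2(\Delta(w)+\Theta(w))$ at $x^\star$. Adding it and using $\bar s\ge\frac14$ gives \eqref{eq:P2}.
\end{proof}

The second lemma is the reason for averaging. It replaces \eqref{eq:coco} in the analysis of the noise, and $L$ enters it only through $\ell$.

\begin{lemma}\label{lem:key}
For every $m$ and all $a,a'\in\R^d$,
\[
\ip{\nabla G_m(a),a-a'}\le\frac{34\ell}nG_m(a)+2n\Big(D_G(a',a)+\delta\sq{a'-a}\Big).
\]
\end{lemma}

\begin{proof}
Translate so that $w=0$. Let $\phi\eqdef D_{f_m}(\cdot,0)$, $\varphi(r)\eqdef\phi(ra)$ and $g_k\eqdef\nabla\phi(s_ka)$, so that $g_0=0$. The function $\varphi$ is convex with $\varphi(0)=\varphi'(0)=0$. Its derivative is Lipschitz, hence is the integral of $\varphi''\ge0$. By \eqref{eq:nu},
\begin{equation}\label{eq:abel}
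\ip{\nabla G_m(a),a-a'}=\sum_{k=1}^n\nu_k\ip{g_k,a-a'}=\sum_{k=1}^nP_k\ip{g_k-g_{k-1},a-a'}.
\end{equation}

\emph{Terms with $2\le k\le n-1$.} Apply \eqref{eq:three} with $(x,x',y)=(s_ka,s_ka',s_{k-1}a)$:
\begin{equation}\label{eq:inner}
P_k\ip{g_k-g_{k-1},a-a'}\le\frac{P_k}{s_k}D_\phi(s_ka',s_ka)+\int_{s_{k-1}}^{s_k}\frac{P_k(s_k-r)}{s_k}\varphi''(r)\,dr.
\end{equation}
Since $P_k\le2n\nu_k$, the first terms on the right sum to at most $2nD_{G_m}(a',a)$. The odds $s/(1-s)$ grow by the factor $e^{4\ell/n}\le2$ from $s_{k-1}$ to $s_k$. So for $r\in[s_{k-1},s_k]$,
\[
\frac{s_k-r}{s_k(1-r)}=1-\frac{r/(1-r)}{s_k/(1-s_k)}\le\frac{4\ell}n,\qquad P_k\le1-s_{k-1}\le2(1-s_k)\le2(1-r).
\]
The integrals in \eqref{eq:inner} therefore sum to at most
\[
\frac{8\ell}n\int_0^1(1-r)^2\varphi''(r)\,dr=\frac{16\ell}n\int_0^1\varphi(r)\,dr\le\frac{16\ell}n\sum_{k=1}^n(s_k-s_{k-1})\varphi(s_k)\le\frac{32\ell}nG_m(a).
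\]
Here we used that $\varphi$ is nondecreasing on $[0,1]$, and then \eqref{eq:nu} with $G_m(a)=\sum_k\nu_k\varphi(s_k)/s_k$.

\emph{Terms with $k=1$ and $k=n$.} As $\varphi(s)/s$ is nondecreasing, $\varphi(s_1)\le s_1G_m(a)$. Also $D_\phi(a,s_{n-1}a)\le\varphi(1)\le G_m(a)/\nu_n$. By \eqref{eq:coco} and \eqref{eq:ends},
\[
P_1^2\sq{g_1}\le2Ls_1G_m(a)\le2\delta G_m(a),\qquad P_n^2\sq{g_n-g_{n-1}}\le2L\nu_nG_m(a)\le2\delta G_m(a).
\]
These two terms of \eqref{eq:abel} contribute at most $2\sqrt{2\delta G_m(a)}\,\|a-a'\|\le\frac2nG_m(a)+n\delta\sq{a-a'}$.

Add the contributions, and use $\ell\ge1$ and $D_{G_m}(a',a)\le D_G(a',a)+\frac\delta2\sq{a'-a}$.
\end{proof}

\section{Analysis of SegCS for an Arbitrary Subroutine $\cA$}

We study one iteration. Expectations are conditional on the history before it, and we drop the superscripts $t$ and $w^t$. Put
\[
\xi\eqdef v-\nabla F(x),\qquad r\eqdef\nabla\psi(\hat y)=\nabla F(\hat y)+\xi+\gamma(\hat y-x),\qquad V\eqdef\E\sq{\hat y-x}.
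\]
Assumption~\ref{ass:lt} reads $\E\sq r\le\gamma^2V/16$. We have $\xi=\frac1b\sum_{i=1}^b\xi_i$, where
\[
\xi_i\eqdef\nabla H_{m_i}(x)+\tfrac{\bar s}2\zeta_{m_i},\qquad\zeta_m\eqdef\nabla f_m(w)-u_m-(\nabla f(w)-\bar u).
\]
The $\xi_i$ are independent with mean zero, and $\E\sq{\zeta_{m_i}}\le\Sigma$.

\subsection{The sampling noise}

We never bound $\E\sq\xi$. Only the correlation of $\xi$ with the output of LT matters.

\begin{lemma}\label{lem:noise}
Let $Q\eqdef\E\ip{\xi,x-\hat y}$. Then $Q\le\frac{68\ell}n\E G(\hat y)+\frac{2\Sigma}{\gamma b}+\frac\gamma2V$.
\end{lemma}

\begin{proof}
Let $Y_i\eqdef\E[\hat y\mid m_1,\dots,m_i]$, so that $Y_0=\E\hat y$. Define the nonnegative numbers
\[
\Gamma\eqdef\E G(\hat y)-G(Y_0),\qquad W\eqdef\E\sq{\hat y-Y_0},\qquad U\eqdef\Gamma+\tfrac\gamma2W .
\]

\emph{A lower bound on $Q$.} Since $\E\xi=0$, we have $Q=\E\ip{\nabla F(\hat y)+\gamma(\hat y-x)-r,\hat y-Y_0}$. The function $F$ is convex and $F-G$ is affine, so $\E\ip{\nabla F(\hat y),\hat y-Y_0}\ge\Gamma$. By Young's inequality,
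\begin{equation}\label{eq:Qlow}
Q\ge\Gamma+\gamma W-\frac\gamma2W-\frac{\E\sq r}{2\gamma}\ge U-\frac{\gamma V}{32}.
\end{equation}

\emph{An upper bound on $Q$.} The vector $\xi_i$ is a function of $m_i$, has mean zero, and is independent of $Y_{i-1}$. Thus $Q=\frac1b\sum_i\E\ip{\xi_i,Y_{i-1}-Y_i}$. Write
\[
\xi_i=\nabla G_{m_i}(Y_{i-1})-\nabla G(Y_{i-1})+e_i,\qquad e_i\eqdef\nabla H_{m_i}(x)-\nabla H_{m_i}(Y_{i-1})+\tfrac{\bar s}2\zeta_{m_i}.
\]
As $(Y_i)$ is a martingale, the term $\nabla G(Y_{i-1})$ contributes nothing. For the same reason, and by Jensen's inequality,
\[
\sum_i\E D_G(Y_i,Y_{i-1})=\E G(Y_b)-G(Y_0)\le\Gamma,\qquad\sum_i\E\sq{Y_i-Y_{i-1}}\le W .
\]
Since $m_i$ is independent of $Y_{i-1}$, Jensen's inequality and \eqref{eq:sim} also give
\[
\E G_{m_i}(Y_{i-1})=\E G(Y_{i-1})\le\E G(\hat y),\qquad\E\sq{e_i}\le2\bd^2V+\tfrac12\Sigma .
\]
Apply Lemma~\ref{lem:key} with $(m,a,a')=(m_i,Y_{i-1},Y_i)$. As $b\ge8n\chi$ and $\delta/\chi=\bd\le\gamma/2$,
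\[
\frac1b\sum_i\E\ip{\nabla G_{m_i}(Y_{i-1}),Y_{i-1}-Y_i}\le\frac{34\ell}n\E G(\hat y)+\frac{2n}b(\Gamma+\delta W)\le\frac{34\ell}n\E G(\hat y)+\frac U4 .
\]
For the remaining part, Young's inequality gives
\[
\frac1b\sum_i\E\ip{e_i,Y_{i-1}-Y_i}\le\frac\gamma8W+\frac2{\gamma b^2}\sum_i\E\sq{e_i}\le\frac U4+\frac{4\bd^2V+\Sigma}{\gamma b}.
\]
Hence $2Q\le U+\frac{68\ell}n\E G(\hat y)+\frac{8\bd^2V+2\Sigma}{\gamma b}$. Subtract \eqref{eq:Qlow}, and note that $\frac\gamma{32}+\frac{8\bd^2}{\gamma b}\le\frac\gamma2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\emph{Step 1: the extragradient step.} The mean of $g$ over the client $j$ is $\bar g\eqdef\nabla F(\hat y)+\xi=r-\gamma(\hat y-x)$. By Assumption~\ref{ass:lt}, the Cauchy--Schwarz inequality and \eqref{eq:sim},
\[
\E\ip{\bar g,\hat y-x}\le-\tfrac34\gamma V,\qquad\E\sq g\le\tfrac{25}{16}\gamma^2V+\bd^2V\le2\gamma^2V .
\]
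Let $Z\eqdef2\gamma\theta^2\big(\sq{\hat z-x^\star}-\E\sq{z^{t+1}-x^\star}\big)$. Expanding the update of $z$ gives
\[
\theta\,\E\ip{g,\hat z-x^\star}=Z+\frac{\E\sq g}{8\gamma}\le Z+\frac\gamma4V .
\]
Let $\pi\eqdef\theta x^\star+\tau w+(1-\theta-\tau)y$. This is a convex combination because $\theta,\tau\le\frac12$. We have $\hat y-\pi=(\hat y-x)+\theta(\hat z-x^\star)$. By $\E\xi=0$ and Lemma~\ref{lem:noise},
\begin{equation}\label{eq:s1}
\E\ip{\nabla F(\hat y),\hat y-\pi}=\E\ip{\bar g,\hat y-x}+Q+\theta\,\E\ip{g,\hat z-x^\star}\le Z+\frac{68\ell}n\E G(\hat y)+\frac{2\Sigma}{\gamma b}.
\end{equation}

\emph{Step 2: convexity.} Consider the linearization of $F$ at $\hat y$. At $y$ it is at most $F(y)$, and at $w$ it is at most $F(w)=\frac12\Delta(w)$. At $x^\star$ it is bounded by \eqref{eq:P2}, applied to $\hat y$. Its value at $\pi$ is $F(\hat y)-\ip{\nabla F(\hat y),\hat y-\pi}$. Together with \eqref{eq:s1} and the definition of $\hat w$, this gives
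\begin{equation}\label{eq:s2}
\begin{aligned}
\E F(\hat y)+\theta\,\E\Theta(\hat w)\le{}&(1-\theta-\tau)F(y)+\Big(\frac\tau2+\frac{3\theta}8\Big)\Delta(w)+\frac{7\theta}8\Theta(w)\\
&+Z+\frac{68\ell}n\E G(\hat y)+\frac{2\Sigma}{\gamma b}.
\end{aligned}
\end{equation}

\emph{Step 3: the snapshot.} We have $F^{\hat w}(\hat w)=\frac12\Delta(\hat w)$. By \eqref{eq:P1} and $\lambda\ge\tau=140\ell/n$,
\[
\E F^{w^{t+1}}(y^{t+1})=(1-p)\E F(\hat y)+\frac p2\E\Delta(\hat w)\le\E F(\hat y),\qquad
\frac\lambda2\E\Delta(\hat w)\le\lambda\E F(\hat y)-\frac{70\ell}n\E G(\hat y).
\]
A given client is missed in all $N$ refresh rounds with probability $(1-C/M)^N\le\frac\delta{8L}\le\frac18$. By \eqref{eq:coco} and the first claim of Lemma~\ref{lem:sur},
\[
\E\Sigma^{t+1}\le(1-p)\Sigma+\frac{p\delta}{8L}\big(2\Sigma+4L\,\E D_f(\hat w,w)\big)\le\Big(1-\frac{3p}4\Big)\Sigma+\frac{p\delta}2\E G(\hat y).
\]
Insert these three bounds into the definition of $\Psi^{t+1}$. Since $\frac{2\delta}{\gamma b}\le\frac{2\ell}n$,
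\begin{align*}
\E\Psi^{t+1}\le{}&\E F(\hat y)+\theta\,\E\Theta(\hat w)+2\gamma\theta^2\E\sq{z^{t+1}-x^\star}-\frac{68\ell}n\E G(\hat y)\\
&+\Big(\frac1p-1\Big)\Big(\frac\lambda2\Delta(w)+\theta\Theta(w)\Big)+\Big(\frac1p-\frac34\Big)\frac{4\Sigma}{\gamma b}.
\end{align*}

\emph{Step 4: contraction.} Now use \eqref{eq:s2} and $\lambda=\tau+\frac78\theta$. The terms with $\E G(\hat y)$ cancel, and
\begin{align*}
\E\Psi^{t+1}\le{}&\Big(1-\lambda-\frac\theta8\Big)F(y)+2\gamma\theta^2\sq{\hat z-x^\star}+\Big(\frac\lambda{2p}-\frac\theta{16}\Big)\Delta(w)\\
&+\Big(1-\frac p8\Big)\frac\theta p\Theta(w)+\Big(1-\frac p4\Big)\frac{4\Sigma}{p\gamma b}.
\end{align*}
Strong convexity gives $\sq{w-x^\star}\le\frac2\mu\Delta(w)$. As $\rho\le\frac\mu{128\gamma\theta}$,
\[
2\gamma\theta^2\sq{\hat z-x^\star}\le(1-\rho)\,2\gamma\theta^2\sq{z-x^\star}+\frac\theta{32}\Delta(w).
\]
The five nonnegative terms of $\Psi^t$ are thus multiplied by at most $1-\frac\theta8$, $1-\rho$, $1-\frac{p\theta}{16\lambda}$, $1-\frac p8$ and $1-\frac p4$, respectively. Each factor is at most $1-\rho$, because $\frac{p\theta}{16\lambda}\le\frac p{14}$. So $\E\Psi^{t+1}\le(1-\rho)\Psi^t$, and the tower property completes the proof.\qed

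\section{Analysis of the LT Subroutines}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Theorem~\ref{thm:any}, it is enough to verify Assumption~\ref{ass:lt} for Algorithm~\ref{alg:lt}.

\emph{Local accuracy.} The function $\psi_{j,k}$ is $\gamma$-strongly convex and $\kappa\gamma$-smooth. Let $a^\star$ be its minimizer. Each \alg{GD} step multiplies the distance to $a^\star$ by at most $1-1/\kappa$, so $\|a_{k+1}-a^\star\|\le\frac1{26\kappa}\|a_k-a^\star\|$. (Nesterov's method achieves this in $\cO(\sqrt\kappa\log(26\kappa))$ steps.) Hence $\|a_{k+1}-a_k\|\ge\frac{25}{26}\|a_k-a^\star\|$, and
\begin{equation}\label{eq:loc}
\|\nabla\psi_{j,k}(a_{k+1})\|\le\frac\gamma{26}\|a_k-a^\star\|\le\bd\,\|a_{k+1}-a_k\|.
\end{equation}

\emph{Contraction.} Condition also on $v$, and write $\|X\|_{L^2}\eqdef(\E\sq X)^{1/2}$. All variables below take finitely many values. Let $\eta_k\eqdef v_k-\nabla\psi(a_k)$, so that $\eta_0=0$. The definitions give
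\begin{align}
\nabla\psi_{j,k}(y)&=\nabla\psi(y)+\eta_k+\nabla H_j(y)-\nabla H_j(a_k),\label{eq:id1}\\
\eta_{k+1}-\eta_k&=\nabla H_{j'}(a_{k+1})-\nabla H_{j'}(a_k).\label{eq:id2}
\end{align}
Let $c_k$ be the solution of $\nabla\psi(c_k)=-\eta_k$. Put $A_k\eqdef\|a_k-c_k\|_{L^2}$ and $B_k\eqdef\|a_{k+1}-a_k\|_{L^2}$.

The client $j$ is independent of $(a_k,c_k)$. So \eqref{eq:id1} and the mean-square bound in \eqref{eq:sim} give $\|\nabla\psi_{j,k}(c_k)\|_{L^2}\le\bd A_k$. With \eqref{eq:loc} and the strong convexity of $\psi_{j,k}$,
\[
\|a_{k+1}-c_k\|_{L^2}\le\frac{A_k+B_k}{25}.
\]
The triangle inequality then gives $B_k\le2A_k$. Next, $j'$ is independent of $(a_k,a_{k+1})$, so $\|\eta_{k+1}-\eta_k\|_{L^2}\le\bd B_k$ by \eqref{eq:id2}. As $\psi$ is $\gamma$-strongly convex, $\|c_{k+1}-c_k\|_{L^2}\le B_k/25$. Therefore
\[
A_{k+1}\le\frac{A_k+2B_k}{25}\le\frac{A_k}5,\qquad B_k\le2\cdot5^{-k}A_0 .
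\]

\emph{The final residual.} Use \eqref{eq:id1} with $k=J-1$ and $y=a_J$. This point depends on $j$, so we use the bound $\delta$ for the term with $H_j$. Since $5^{J-1}\ge\delta/\bd$,
\[
\|\nabla\psi(a_J)\|_{L^2}\le\bd B_{J-1}+\bd\sum_{k<J-1}B_k+\delta B_{J-1}\le\frac52\bd A_0+2\bd A_0\le\frac\gamma5A_0 .
\]
Finally, $c_0$ minimizes $\psi$, so
\[
A_0\le\|a_J-x\|_{L^2}+\frac1\gamma\|\nabla\psi(a_J)\|_{L^2}\le\|a_J-x\|_{L^2}+\frac{A_0}5 .
\]
Thus $\|\nabla\psi(a_J)\|_{L^2}\le\frac\gamma4\|a_J-x\|_{L^2}$. Squaring and averaging over $v$ gives Assumption~\ref{ass:lt}.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

Let $B\eqdef b/C$. The choice of $n$ gives $B\ge8J$ and $B=\cO(J+\ell\chi/C)$. Since $pN\le B$, the expected number of rounds in one iteration is at most $\lceil B\rceil+2J+1+pN\le3B$. We take $T=\lceil\rho^{-1}\log\frac1\varepsilon\rceil$, so it remains to bound $B/\rho$.

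Let $\omega\eqdef1+\tau/p\le2/p$. The choice of $\theta$ gives
\[
\frac1\rho\le\frac{14}p+\frac{16\omega}\theta+\frac{128\gamma\theta}\mu=\cO\Big(\frac1p+\sqrt{\frac{\omega\gamma}\mu}\Big).
\]
Now $B/p=\max\{B,N\}$, and hence $B^2\omega\le2B^2+BN\tau$. As $\gamma\ge\mu$,
\[
\frac B\rho=\cO\Big(N+B\sqrt{\frac\gamma\mu}+\sqrt{\frac{NB\tau\gamma}\mu}\Big).
\]
We have $N=\cO(\ell M/C)$ and $B\tau\gamma=\cO(\ell\delta/C)$. Also $\chi\sqrt\bd=\sqrt{\chi\delta}\le\sqrt{M\delta}$, so $B\sqrt\gamma=\cO(J\sqrt\bd+\ell\sqrt{M\delta}/C)$. Substituting gives \eqref{eq:rate}.\qed

\subsection{Proof of Corollary~\ref{cor:zero}}

For $\hat y=x-v/\gamma$ we have $\nabla\psi(\hat y)=\nabla G(\hat y)-\nabla G(x)$. Its norm is at most $L\|\hat y-x\|=\frac\gamma{25}\|\hat y-x\|$, so Assumption~\ref{ass:lt} holds. Apply Theorem~\ref{thm:any} and the preceding count with $\ell=J=1$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

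We distribute the links of Nesterov's chain among the clients, following \citet{AS}, \citet{SVRS} and \citet{Wang}. For $x=(x_1,x_2,\dots)$ and $i\ge0$, link $i$ is $\Lambda_i(x)\eqdef\frac12(x_i-x_{i+1})^2$, with the convention $x_0=1$. Let
\[
f_m(x)=\frac\mu2\sq x+c\sum_{i\in I_m}\Lambda_i(x),
\]
where $c\le\delta/4$, no $I_m$ contains two consecutive integers, and each link is held by the same fraction $\beta$ of the clients.

The Hessian $\mathbf A_m$ of the second summand satisfies $0\preceq\mathbf A_m\preceq2c\,\mathrm{Id}$. So Assumption~\ref{ass:main} holds, and $\|\mathbf A_m-\mathbf A\|\le2c$ for the mean $\mathbf A$ of the $\mathbf A_m$. The optimality conditions give $x^\star_i=q^i$, where $q\in(0,1)$ solves $(1-q)^2/q=\mu/(c\beta)$.

Let $E_k$ be the span of the first $k$ coordinates. Every $x\in E_k$ satisfies $\sq{x-x^\star}\ge q^{2k}\sq{x^\star}$. If $k\notin I_m$, then $\nabla f_m(E_k)\subseteq E_k$. If $k\in I_m$, then $k+1\notin I_m$, so $\nabla f_m(E_{k+1})\subseteq E_{k+1}$. Define a counter that starts at $0$ and moves from $k$ to $k+1$ in a round exactly when the cohort contains a holder of link $k$. Let $X$ be its value after $R$ rounds. By induction, all vectors then lie in $E_X$, and so $\varepsilon\ge\E[q^{2X}]$.

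\emph{First instance.} Let $c=\bd/4$. Give the even links to $\lfloor M/2\rfloor$ clients and the odd links to $\lfloor M/2\rfloor$ others. Then \eqref{eq:sim} holds and $\beta\ge\frac13$. Since $X\le R$, Jensen's inequality gives $\varepsilon\ge q^{2\E[R]}$. Moreover, $\log\frac1q\le\frac{1-q}{\sqrt q}\le\sqrt{12\mu/\bd}$. Hence
\[
\E[R]\ge\frac17\sqrt{\frac\bd\mu}\log\frac1\varepsilon .
\]
If $C>M/2$, this proves the theorem, because then $\frac MC\le2\sqrt{\bd/\mu}$ and $\frac{\sqrt M}C\sqrt\delta\le2\sqrt\bd$.

\emph{Second instance, for $C\le M/2$.} Let $c=\delta/4$ and $I_m=\{i\ge0:i\equiv m\bmod M\}$, so that $\beta=1/M$. Then $\mathbf A\preceq\frac{4c}M\mathrm{Id}$, and
\[
\frac1M\sum_m(\mathbf A_m-\mathbf A)^2\preceq\frac1M\sum_m\mathbf A_m^2\preceq2c\,\mathbf A\preceq\frac{\delta^2}{2M}\mathrm{Id}\preceq\bd^2\,\mathrm{Id}.
\]
So \eqref{eq:sim} holds. Given $R$, the counter $X$ is binomial with parameters $R$ and $C/M$. With $\alpha\eqdef\frac CM(1-q^2)\le\frac12$, Jensen's inequality gives
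\[
\varepsilon\ge\E\big[(1-\alpha)^R\big]\ge e^{-2\alpha\E[R]}.
\]
Since $1-q^2\le\min\{1,2(1-q)\}\le\min\{1,4\sqrt{M\mu/\delta}\}$, we get
\[
\E[R]\ge\frac12\max\Big\{\frac MC,\ \frac{\sqrt M}{4C}\sqrt{\frac\delta\mu}\Big\}\log\frac1\varepsilon .
\]
Take the instance with the larger bound. This choice depends neither on the method nor on $\varepsilon$.\qed

\end{document}
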